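# Local or Global: A Sharp Basin Boundary for Transformers with Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-tied single-layer transformer trained on a negatively correlated binary Markov chain can converge to a local minimum that predicts the unigram. Makkuva et al. computed the basin of this trap for rank-one weights. We determine what the basin becomes for Gaussian weight matrices. At large width and context length it is the region below a deterministic curve in the plane of embedding scale and weight scale. Below the curve, gradient flow converges to the unigram. Above it, the loss approaches the optimum in a time independent of the width. The result covers softmax attention, learned positions and smooth activations such as GELU, with all weights trained. We find the behavior of the curve at both ends, and its closed form for wide hidden layers. As a consequence, the usual initialization with a single variance $\sigma^2$ has a sharp threshold in $\sigma^2d$, which lies strictly below the point where the unigram loses stability. The proof shows that the infinite-width flow preserves an entrywise order on a binary tree.

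## 1 Introduction

Markov chains give a setting in which the failures of transformer training can be studied exactly. If a binary chain has switching probabilities with $p+q>1$, a weight-tied single-layer transformer has bad local minima that ignore the input [2]. Makkuva et al. [1] explained when training finds them. They reduce the model to an embedding scalar $e$ and a weight scalar $w$ by taking all matrices to have rank one. A conserved energy then identifies the basin of the bad minima as the half-plane $w\ge0$ together with the region

$$e^2<w^2-\log(-w)-\tfrac12(1+\log 2),\qquad -1/\sqrt2<w<0. \tag{1}$$

Training normally starts from Gaussian matrices, to which (1) does not apply. A product of Gaussian matrices has no sign to play the role of the sign of $w$. Its spectrum is spread over an interval, the embedding rotates through that spectrum during training, and one energy no longer determines the orbit. Nor are the matrices small: with standard deviation $0.02$ and width $1000$, their operator norms exceed one.

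We show that the basin still has a two-dimensional description. Our contributions are the following.

- ***A sharp boundary:*** A deterministic curve separates convergence to the unigram from learning the chain (Thm. 1). It is the same curve for all chains with $p+q>1$.
- ***Its shape:*** The curve is finite everywhere, so the trapped half-plane has no counterpart. We compute its asymptote, its critical exponent $1/4$, and its limit for wide hidden layers (Thm. 2).
- ***Standard initialization:*** With one variance $\sigma^2$ and hidden width $4d$, the trap disappears at a critical value of $\sigma^2d$ between $0.42$ and $0.6$. The unigram stays locally stable up to $0.670\ldots$ (Cor. 1).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\{A,B\}=AB+BA$. Between vectors or operators, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. "W.h.p." means with probability tending to one as $d\to\infty$. Positive constants $c,C$ do not depend on the dimensions.

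## 2 Problem Setting

**Input data.** The sequence $(x_n)$ is a stationary Markov chain on $\{0,1\}$. It leaves $0$ with probability $p$ and leaves $1$ with probability $q$, where $p,q\in(0,1)$ and $p+q\ne1$. Its marginal is $(\pi_0,\pi_1)=(q,p)/(p+q)$.

**Transformer architecture.** As in [1], for $n\le N$,

$$\begin{aligned}
\mathbf x_n&=x_n\mathbf e+\mathbf p_n\in\mathbb R^d, &\qquad \mathbf y_n&=\mathbf x_n+\textstyle\sum_{i\le n}\mathrm{att}_{n,i}\,W_V\mathbf x_i,\\
\mathbf z_n&=\mathbf y_n+W_2\,\phi(W_1\mathbf y_n), & \mathrm{logit}_n&=\langle \mathbf e,\mathbf z_n\rangle+b .
\end{aligned}$$

Here $W_1,W_2^\top\in\mathbb R^{r\times d}$ and $W_Q,W_K,W_V\in\mathbb R^{d\times d}$. The weights $\mathrm{att}_{n,i}$ are the softmax over $i\le n$ of $\langle W_Q\mathbf x_n,W_K\mathbf x_i\rangle/\sqrt d$. We treat two models.

- In the **full model**, all weights are trained freely. The activation is $C^2$, with $\phi(0)=0$, $\phi'(0)=\frac12$, and $\phi',\phi''$ bounded. GELU and SiLU qualify.
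- In the **antipodal model**, $\phi=\mathrm{ReLU}$, $\mathbf p_n\equiv-\mathbf e/2$ and $W_V\equiv0$. This is the model of [1, Sec. 3] with arbitrary $\mathbf e,W_1,W_2$.

**Loss and training.** Following [1], we minimize out the bias:

$$L(\theta)=\min_b\frac1N\sum_{n\le N}\mathbb E\log\big(1+\exp(-(2x_{n+1}-1)\,\mathrm{logit}_n)\big).$$

Training is the gradient flow $\dot\theta_t=-\nabla L(\theta_t)$, which exists for all $t\geq 0$ because $L\ge0$. The entries of $\mathbf e$ start as $\mathcal N(0,\varepsilon^2/d)$ and all other trained entries as $\mathcal N(0,w^2/d)$, independently. We fix $\varepsilon,w>0$ and let

$$d\to\infty,\qquad r/d\to\lambda\in(0,\infty),\qquad N\to\infty,\qquad \log N=o(d).$$

**Loss landscape.** The best possible loss is the entropy rate $L_\star$ of the chain. At $\mathbf e=0$ the model predicts the unigram, and its loss is the marginal entropy $L_{\rm uni}>L_\star$.

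**Our objective.** We ask:

> *(Q): For which $(\varepsilon,w)$ does the flow from Gaussian matrices fall into the unigram, and what replaces the boundary (1)?*

## 3 Full-rank Parameterization

**Motivation.** With Gaussian matrices, conservation laws leave too many degrees of freedom to locate the limit. We look instead for coordinates in which different trajectories can be compared. We start with the antipodal model and return to the full model in Sec. 4.

**Parameterization.** Since $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$, the antipodal logit equals $s\,x_n$ plus a constant, where

$$s=\langle \mathbf e,M\mathbf e\rangle,\qquad M=I+\tfrac12W_2W_1 .$$

Hence $L=\ell(s)$, where $\ell$ is the loss of logistic regression with slope $s$ and optimal intercept. It is smooth, with $\ell''>0$. It attains its minimum $L_\star$ at $s_\star=\log\frac{(1-p)(1-q)}{pq}$, which is negative exactly when $p+q>1$. Put

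$$u=\frac{\mathbf e}2,\quad V_\pm=\frac{W_1\mp W_2^\top}{\sqrt8},\quad K=V_+^\top V_+-V_-^\top V_-,\quad S=V_+^\top V_++V_-^\top V_- .$$

Throughout, $E=uu^\top$, $H=I-K$ and $h=\langle u,Hu\rangle$. The matrix $H$ is the symmetric part of $M$, so $s=4h$.

While $s>s_\star$, use the clock $d\tau=2\ell'(s)\,dt$. The gradient flow becomes $u'=-Hu$ and $V_\pm'=\pm V_\pm E$. Therefore

$$u'=-u+Ku,\qquad K'=\{S,E\},\qquad S'=\{K,E\}. \tag{2}$$

With $X(\tau)=\int_0^\tau E$, the equation $E'=\{K,E\}-2E$ gives

$$S=S_0+E-E_0+2X. \tag{3}$$

The trace of (3) is the analogue of the energy law of [1].

### 3.1 The Infinite-width Limit on a Tree

Set $\rho=\varepsilon^2/4$ and $\nu=w^2/4$. Consider $\ell^2$ of the finite words in two letters $a,b$, and let $\Omega$ be the basis vector of the empty word. Let $\mathsf a,\mathsf b$ be the isometries that prepend a letter. The operator $\mathsf f=\mathsf a\mathsf b^\top+\mathsf b\mathsf a^\top$ flips the first letter. The **tree data** are

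$$u_0=\sqrt\rho\,\Omega,\qquad K_0=\nu\big(\sqrt{2\lambda}(\mathsf a+\mathsf a^\top)+\mathsf f\big),\qquad S_0=\nu\big(2\lambda I+\sqrt{2\lambda}(\mathsf b+\mathsf b^\top)+\mathsf f^2\big). \tag{4}$$

**Lemma 1 (Tree limit).** *Suppose the solution of (2) from (4) exists on $[0,U]$. Then w.h.p. the solution from Gaussian initialization exists on $[0,U]$ with bounded norms. Its $\|u\|$ and $h$ converge in probability to their tree values, uniformly on $[0,U]$. If $\|K(U)\|<\zeta$ on the tree, then w.h.p. $K(U)\preceq\zeta I$ in dimension $d$.*

*Proof.* See App. C. ∎

Every entry of (4) is nonnegative, and every coupling in (2) has a plus sign. The limit therefore has an order structure that the Gaussian matrices do not display.

**Lemma 2 (Order and dichotomy).** *Let $u_0\neq0$ and bounded symmetric $K_0,S_0$ have nonnegative entries.*

1. *The solution of (2) has nonnegative entries, which are nondecreasing functions of the data.*
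2. *The function $h$ is nonincreasing. If it ever becomes negative, $\|u\|$ is unbounded. Otherwise the solution is global and $\|u\|$ is nonincreasing, and we call the data* **trapped**.
3. *If the data are trapped and $K_0$ is irreducible, then $\|K(\tau)\|\le1$ for all $\tau$.*

*Proof.* See App. A. ∎

## 4 Learning Dynamics

Let $\rho_c(\nu)$ be the supremum of the $\rho$ for which (4) is trapped, or $0$ if there are none. Define

$$g(w)=2\sqrt{\rho_c(w^2/4)}.$$

This function depends only on $\lambda$. Our main result says that it is the basin boundary.

**Theorem 1 (Sharp basin boundary).** *The following hold in both the full and the antipodal model.*

1. *Let $p+q>1$ and $\varepsilon<g(w)$. Then w.h.p. $\theta_t$ converges as $t\to\infty$ to a local minimum with $\mathbf e=0$ and loss $L_{\rm uni}$.*
2. *Let $p+q>1$ and $\varepsilon>g(w)$, or let $p+q<1$. There are $c,C>0$ such that for every fixed $T$, w.h.p.*
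$$\sup_{t\ge T}L(\theta_t)\le L_\star+C\mathrm e^{-cT}.$$
*In particular, the final loss tends to $L_\star$ in probability. In the antipodal model, w.h.p. $\theta_t$ converges to an exact global minimum.*

*Proof sketch.* Above the curve, the tree slope becomes negative in finite time, and a slope of the correct sign forces exponential convergence. Below the curve, comparison with slightly larger trapped data gives a uniform spectral gap for $H$. This gap keeps the finite model trapped for all time. In the full model, the preactivations are small and the attention is nearly uniform, so its flow follows the antipodal flow on bounded time intervals. The proof is in App. D. ∎

### 4.1 Shape of the Boundary

Define

$$\Psi(z)=\frac1z+\frac{2\lambda z}{1-z^2}\quad(0<z<1),\qquad \kappa=\min\Psi,\qquad w_{\rm sad}=\frac2{\sqrt\kappa}.$$

For $w<w_{\rm sad}$, let $m(w)=\Psi(z)^2/|\Psi'(z)|$, where $z$ is the smaller root of $\Psi(z)=4/w^2$. We show in App. B that $m\ge1$, and that $w_{\rm sad}$ is the scale at which $\|K_0\|$ reaches $1$.

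**Theorem 2 (Shape of $g$).** *The function $g$ is finite and continuous, and it vanishes on $[w_{\rm sad},\infty)$. On $(0,w_{\rm sad})$ it is strictly decreasing, and $\log g$ is concave in $\log w$. Moreover:*

1. *For all $w$, $g(w)^2\le4\operatorname{arsinh}\frac2{\lambda w^2}$. As $w\to0$,*
$$g(w)^2=4\log\frac4{\lambda w^2}-4+o(1).$$
2. *For $w<w_{\rm sad}$,*
$$\frac{w^2}{16\,m(w)}\le g(w)^2\le\frac4{\lambda w^2\,m(w)}.$$
*Consequently $g(w)\asymp(w_{\rm sad}-w)^{1/4}$ as $w\uparrow w_{\rm sad}$.*
3. *Fix $y\in(0,1)$ and take $w=y\,w_{\rm sad}$. As $\lambda\to\infty$,*
$$\frac{g(w)^2}{w^2}\longrightarrow\frac{\sqrt{1-y^4}}{1-\sqrt{1-y^4}}.$$

*Proof.* See App. B. ∎

**Key insights.** The logarithm in (1) survives for Gaussian weights, but two other features change.

First, the rank-one basin contains a half-plane, so a centered Gaussian draw of its two scalars fails with probability at least $1/2$ at every variance. With Gaussian matrices, a large enough embedding succeeds at every weight scale.

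Second, the boundary (1) meets the axis linearly, whereas $g$ has exponent $1/4$. Near $w_{\rm sad}$ the spectrum contains many slowly decaying directions. The embedding remains in them long enough to change the weights and destabilize the trap.

## 5 Effect of Initialization

**Standard initialization.** A single variance $\sigma^2$ corresponds to the diagonal $\varepsilon=w=\sigma\sqrt d$.

**Corollary 1.** *Let $p+q>1$, and let $w_c$ be the unique solution of $g(w)=w$. Standard initialization falls under Thm. 1(1) if $\sigma^2d<w_c^2$, and under Thm. 1(2) if $\sigma^2d>w_c^2$. For every $\lambda$ we have $w_c<w_{\rm sad}$. For $r=4d$,*

$$0.42<w_c^2<0.6,\qquad w_{\rm sad}^2=0.670\ldots$$

*As $\lambda\to\infty$, the critical value $\lambda w_c^4$ of $\sigma^4rd$ tends to $3/2$, while $\lambda w_{\rm sad}^4\to2$.*

*Proof.* See App. B. ∎

For $w<w_{\rm sad}$, setting $\mathbf e=0$ in the initial weights gives a local minimum w.h.p. (Lemma 7 with $T=0$). Linearization at the unigram therefore predicts the wrong outcome throughout $(w_c,w_{\rm sad})$. For a sense of scale, substituting $\sigma=0.02$ in the asymptotic threshold gives a critical width between $1050$ and $1500$.

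**A data-agnostic rule.** By Thms. 1 and 2, either of the conditions

$$\varepsilon w\sqrt\lambda>2\qquad\text{or}\qquad \varepsilon^2>4\operatorname{arsinh}\frac{2}{\lambda w^2}$$

suffices for every chain with $p+q\neq1$. The remedy in [1] prescribes constant feed-forward matrices with opposite signs. At large width it is enough to raise the variance of the token embedding.

## 6 Related Works

(i) **Transformers and Markov chains.** The bad minima were found in [2]. The closest work is [1], from which we take the setting, the optimal bias and the antipodal embeddings. Its basins are exact for two scalars, and it leaves them undetermined once a third scalar for linear attention is added. Chen et al. [3] study an untied attention model from vanishing initialization by linearizing at successive critical points. Choi et al. [4] train embeddings alone from Gaussian initialization, with noise and weight decay. Their tied result assumes positive semidefinite logits, which excludes $p+q>1$. We know of no earlier sharp basin boundary for this transformer with full-rank random weights.

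(ii) **Infinite-width dynamics.** Deterministic limits of wide networks with feature learning are developed in [5, 6, 7]. In particular, Chizat et al. [6] replace the Gaussian layers of a linear network by explicit infinite matrices, and Lemma 1 is a result of that kind. Lauditi et al. [8] describe outlier eigenvalues created by training through dynamical mean-field theory. The realization of free Poisson variables behind (4) is classical [9], as are comparison principles for cooperative systems [10]. The invariant in Lemma 3 is a balancedness law of the type in [11]. Our contribution is to combine the signs of (4) with comparison, which decides the infinite-time behavior of the limit.

## 7 Conclusion

For Gaussian weights, the basin of the unigram is bounded by one deterministic curve, and standard initialization crosses it before the unigram becomes unstable. Our results concern population gradient flow with an optimal bias and no layer normalization. They cover ReLU only in the antipodal model. In the full model, optimality holds up to an error that vanishes with the dimensions. The behavior on the curve itself, and a closed form for $g$ at finite $\lambda$, remain open.

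## A Flows with nonnegative data

We use two facts about operators with nonnegative entries. The norm is monotone in the entries, and for a symmetric operator it equals the top of the spectrum.

### A.1 Proof of Lemma 2

Write (2) as $Z=\Gamma Z$, where $Z=(u,K,S)$ and

$$(\Gamma Z)(\tau)=\Big(\mathrm e^{-\tau}u_0+\int_0^\tau \mathrm e^{t-\tau}Ku\,dt,\ \ K_0+\int_0^\tau\{S,E\},\ \ S_0+\int_0^\tau\{K,E\}\Big).$$

The map $\Gamma$ preserves nonnegativity and is monotone on nonnegative triples. Local Picard iteration shows that the solution is nonnegative, so $K$ and $S$ increase entrywise. Given $u$, the equations for $(K,S)$ are linear. The solution therefore continues as long as $u$ is bounded.

**(1)** Call a nonnegative, locally bounded triple $\tilde Z\le\Gamma\tilde Z$ a *subsolution*. For nonnegative factors, entrywise positive parts satisfy

$$(\tilde A\tilde B-AB)_+\le(\tilde A-A)_+\tilde B+A(\tilde B-B)_+ .$$

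Hence $\|(\tilde Z-Z)_+(\tau)\|\le C\int_0^\tau\|(\tilde Z-Z)_+\|$ on compact intervals, and Grönwall's inequality gives $\tilde Z\le Z$. A solution with smaller data is a subsolution.

**(2)** Differentiation gives $(\|u\|^2)'=-2h$ and $h'=-2\|Hu\|^2-2\|u\|^2\langle u,Su\rangle\le0$. By Cauchy–Schwarz, $h/\|u\|^2$ is also nonincreasing. Once $h<0$, the norm of $u$ grows at least exponentially, so it is unbounded whether or not the solution is global. If $h\ge0$ throughout, $\|u\|$ is nonincreasing and the solution is global.

**(3)** Irreducibility makes every entry of $u(\tau)\ge \mathrm e^{-\tau}\exp(\tau K_0)u_0$ positive for $\tau>0$. Suppose $\|K(\tau_0)\|>1$, where we may take $\tau_0>0$. A finite principal submatrix then has a Perron vector $\psi\ge0$ with eigenvalue $1+\eta>1$. Thus $\langle\psi,u\rangle'\ge\eta\langle\psi,u\rangle>0$ for $\tau\ge\tau_0$, and $u$ is unbounded. ∎

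**Picard iterates.** The iterates $Z^k=\Gamma^k0$ increase and lie below the solution. If the $u^k$ are uniformly bounded on a compact interval, so are $K^k$ and $S^k$, and the usual factorial estimate shows that $Z^k$ converges there to the solution. In particular,

$$\text{the data are trapped}\iff\sup_{k,\tau}\|u^k(\tau)\|<\infty. \tag{5}$$

### A.2 Technical lemmas

In this subsection the data are nonnegative and $\|K_0\|<1$. For $\beta>0$, the *frozen flow* is $u'=-Hu$, $K'=\beta E$. It is obtained from (2) by holding $S$ at $\frac\beta2I$. Put $\Phi=\beta\|H_0^{-1}u_0\|^2$.

**Lemma 3 (Frozen flow).**

1. *If $\Phi<1$, there is a symmetric $\bar X\ge0$ such that $\|K_0+\beta\bar X\|<1$ and*
$$2\bar X=E_0+\{K_0,\bar X\}+\beta\bar X^2. \tag{6}$$
2. *If the frozen flow is global and $\|K\|\le1$ throughout, then $\Phi\le1$.*

*Proof.* We have $(H^2)'=-\beta\{H,E\}=\beta E'$, so $H^2-\beta E$ is conserved.

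If $\Phi<1$, then $H^2\succeq H_0^2-\beta E_0\succeq(1-\Phi)H_0^2\succeq\eta^2I$ for some $\eta>0$. By continuity $H\succeq\eta I$, so $u$ decays exponentially. Let $\bar X=\int_0^\infty E$. Then $K\to K_0+\beta\bar X$, which has norm at most $1-\eta$. The limiting identity $(H_0-\beta\bar X)^2=H_0^2-\beta E_0$ is (6).

For the second claim, take $v=H_0^{-2}u_0$. The integral $\beta\int_0^\tau\langle v,u\rangle^2=\langle v,(K-K_0)v\rangle$ is bounded, so $\liminf\langle v,u\rangle^2=0$. Conservation gives $\langle v,(H_0^2-\beta E_0)v\rangle\ge0$, which is $\Phi\le1$. ∎

**Lemma 4 (A trapping criterion).** *Suppose $S_0\le\chi I+\vartheta K_0^2$ with $\chi,\vartheta\ge0$, and let $\rho=\|u_0\|^2$. If*

$$\beta\ge2(\chi+\rho)+12\vartheta+4/\beta\qquad\text{and}\qquad\Phi<1,$$

*then the data are trapped for (2).*

*Proof.* Work on the maximal initial interval where $\|K\|<1$. There $\|u\|^2\le\rho$. Put $\Lambda=\vartheta K_0^2$. By (3), $K'\le\{S_0,E\}+2\rho E+2(X^2)'$, so

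$$K\le K_0+2(\chi+\rho)X+\{\Lambda,X\}+2X^2. \tag{7}$$

Insert this into $E'+2E=\{K,E\}$. Since $X'=E$ and all factors are nonnegative,

$$\{X^2,E\}\le(X^3)',\qquad \{\{\Lambda,X\},E\}\le\big(X\Lambda X+\{\Lambda,X^2\}\big)'.$$

Integration gives $X'+2X\le\mathcal R(X)$, where

$$\mathcal R(X)=E_0+\{K_0,X\}+2(\chi+\rho)X^2+X\Lambda X+\{\Lambda,X^2\}+2X^3 .$$

Equation (6) implies $K_0\bar X\le2\bar X$, $\bar XK_0\le2\bar X$ and $\bar X^2\le\frac2\beta\bar X$. Hence

$$\mathcal R(\bar X)\le E_0+\{K_0,\bar X\}+\big(2(\chi+\rho)+12\vartheta+4/\beta\big)\bar X^2\le2\bar X .$$

The positive-part argument of App. A.1 now gives $X\le\bar X$. The same three inequalities turn (7) into $K\le K_0+\beta\bar X$. So $\|K\|$ stays bounded away from $1$, and the interval is $[0,\infty)$. ∎

## B Analysis of the boundary, and proofs of Thm. 2 and Cor. 1

### B.1 The tree operators

With $\mathsf c_\pm=(\mathsf b\pm\mathsf a)/\sqrt2$, expanding (4) gives

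$$\tfrac12(S_0\pm K_0)=\nu\,(\mathsf c_\pm+\sqrt\lambda)(\mathsf c_\pm+\sqrt\lambda)^\top. \tag{8}$$

In the state $\langle\Omega,\cdot\,\Omega\rangle$, these two operators are free, and each is $\nu$ times a free Poisson variable of rate $\lambda$ [9]. So $K_0/\nu$ has $R$-transform $2\lambda z/(1-z^2)$, and its Cauchy transform inverts $\Psi$ near infinity.

Since $\Psi''>0$ on $(0,1)$, the decreasing inverse branch is analytic on $(\kappa,\infty)$ and singular at $\kappa$. The moments are nonnegative, so by Pringsheim's theorem the spectral measure at $\Omega$ has radius $\kappa$.

The operator $K_0$ is irreducible, because any word can be erased by flipping first letters and deleting leading $a$'s. Every basis vector is thus entrywise below a multiple of some $K_0^j\Omega$, and its spectral measure has no larger radius than that of $\Omega$. We conclude that

$$\|K_0\|=\nu\kappa,\qquad \|H_0^{-1}\Omega\|^2=m\ge1\quad\text{when }\nu\kappa<1. \tag{9}$$

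The second identity follows by differentiating the Cauchy transform at $1/\nu$, and $m\ge1$ because $H_0^{-1}\Omega\ge\Omega$. The minimum of $\Psi$ is nondegenerate, so $m\asymp(w_{\rm sad}-w)^{-1/2}$ near $w_{\rm sad}$.

Finally, $\mathsf a^\top\mathsf a=I$ and $\mathsf f\mathsf a=\mathsf b$. Every term of $S_0$ therefore occurs in the expansion of $K_0^2/\nu$, which gives

$$2\lambda\nu I\le S_0\le K_0^2/\nu. \tag{10}$$

### B.2 Proof of Thm. 2

**Part (2).** Suppose (4) is trapped. By (10), the frozen flow with $\beta=4\lambda\nu$ is a subsolution. It is therefore global, and has $\|K\|\le1$ by Lemma 2(3). Lemma 3(2) gives

$$4\lambda\nu\rho\,m\le1. \tag{11}$$

Conversely, let $\rho<\nu/(16m)$. Since $\nu<1/\kappa<1$, Lemma 4 applies with $\chi=0$, $\vartheta=1/\nu$ and $\beta=16/\nu$. These are the two stated bounds.

**Part (1), upper bound.** Delete all entries of the data except those at $\Omega$. This leaves the scalar system with $K_0=0$ and $S_0=\chi:=2\lambda\nu$. In terms of $\xi=\int\|u\|^2$, its solution is

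$$K=\chi\sinh2\xi,\qquad u^2=\rho+\chi\cosh2\xi-\chi-2\xi .$$

If (4) is trapped, so is this system. Then $K\le1$, so $\xi$ is bounded and $u^2\to0$. Maximizing over the limiting value of $\xi$ gives

$$\rho_c\le\operatorname{arsinh}(1/\chi)+\chi-\sqrt{1+\chi^2}.$$

The right side is less than $\operatorname{arsinh}(1/\chi)$. As $\nu\to0$, it equals $\log\frac1{\lambda\nu}-1+o(1)$.

**Part (1), lower bound.** Fix $\eta>0$, take $\rho=\log\frac1{\lambda\nu}-1-\eta$, and let $\nu\to0$. Let $G'=GE$ with $G(0)=I$, and put $Q_\pm=\frac12(S\pm K)$. Then

$$Q_+=G^\top Q_+(0)\,G,\qquad Q_-=G^{-1}Q_-(0)\,G^{-\top}.$$

By (8) both are positive semidefinite, so $K\preceq Q_+$. Also $\|G^{\pm1}\|\le\mathrm e^\xi$. With $\hat u=u/\|u\|$,

$$\frac{d\|u\|^2}{d\xi}=-2+2\langle\hat u,K\hat u\rangle,\qquad \frac{dG}{d\xi}=G\hat u\hat u^\top,\qquad\|\hat u'\|\le\|K\|.$$

Fix $\xi_1$. While $\xi\le\xi_1$, we have $\|K\|=O(\nu)$ and $\|u\|^2=\rho-2\xi+o(1)\ge1$. So $\xi$ reaches $\xi_1$ in bounded time, and $\hat u=\Omega+o(1)$ until then. At that moment $G=I+(\mathrm e^{\xi_1}-1)\Omega\Omega^\top+o(1)$.

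By (8), $\|Q_+(0)\|\le\nu(1+\sqrt\lambda)^2$ and $\langle\Omega,Q_+(0)\Omega\rangle=\lambda\nu$. Hence, at $\xi=\xi_1$,

$$\|Q_+\|\le\nu\big(1+\sqrt\lambda\,\mathrm e^{\xi_1}+o(1)\big)^2.$$

Choose $\xi_1$, depending on $\eta$ and $\lambda$, so that this is at most $k\mathrm e^{2\xi_1}$ with $k=\lambda\nu\mathrm e^{\eta/2}$. For $\xi\ge\xi_1$ we then have $\|Q_+\|\le k\mathrm e^{2\xi}$, and so

$$\|u\|^2\le\rho-2\xi+k\mathrm e^{2\xi}+o(1).$$

Where $k\mathrm e^{2\xi}=1$, the right side equals $-\eta/2+o(1)<0$. That value of $\xi$ is never reached. Thus $K\preceq I$ throughout, and the data are trapped.

**Part (3).** Let $\Pi_j$ project onto the words with exactly $j$ letters $a$. Define $[u]_j=\|\Pi_ju\|$ and $[A]_{ij}=\|\Pi_iA\Pi_j\|$. Let $\mathsf s$ be the shift on $\ell^2(\{0,1,\dots\})$ and let $\alpha=1+\sqrt{2\lambda}$. From (4),

$$[K_0]\le\nu\alpha(\mathsf s+\mathsf s^\top),\qquad[S_0]\le\nu\alpha^2I .$$

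The bracket is subadditive and submultiplicative. Also $[K]$ and $[S]$ are bounded, because $K-K_0$ and $S-S_0$ are Hilbert–Schmidt. So $([u],[K],[S])$ is a subsolution for the data $\big([u_0],\nu\alpha(\mathsf s+\mathsf s^\top),\nu\alpha^2I\big)$, and $\|[u]\|=\|u\|$.

The spectral measure of $\nu\alpha(\mathsf s+\mathsf s^\top)$ at the origin is semicircular with variance $v=\nu^2\alpha^2$. For $v<\frac14$, its integral of $(1-x)^{-2}$ is

$$\mu(v)=\frac{(1-4v)^{-1/2}-1}{2v}.$$

By Lemma 4 with $\vartheta=0$, the tree data are trapped whenever $v<\frac14$ and some $\beta>0$ satisfies

$$\beta\ge2(\nu\alpha^2+\rho)+4/\beta,\qquad\beta\rho\,\mu(v)<1. \tag{12}$$

Now let $\lambda\to\infty$ with $\nu=y^2/\kappa$ and with $\rho/\nu$ fixed. Since $\kappa\sim2\sqrt{2\lambda}$, both $v$ and $2\lambda\nu^2$ tend to $y^4/4$. Since $\|\nu\mathsf f\|\to0$, we also have $m\to\mu(y^4/4)$. The choice $\beta=2\nu\alpha^2+1$ eventually satisfies the first condition of (12). Both $\beta\rho\mu(v)$ and the left side of (11) tend to

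$$\frac\rho\nu\Big((1-y^4)^{-1/2}-1\Big).$$

As $g^2/w^2=\rho_c/\nu$, this proves (3).

**Qualitative properties.** By Lemma 2, $\rho_c$ is nonincreasing. By part (2), it is positive and finite for $\nu<1/\kappa$, and it tends to zero as $\nu\uparrow1/\kappa$. It therefore vanishes from there on.

Each $\|u^k(\tau)\|^2$ is a polynomial in $(\rho,\nu)$ with nonnegative coefficients. By (5) and Hölder's inequality, the trapped set is convex in $(\log\rho,\log\nu)$. So $\log\rho_c$ is concave in $\log\nu$, and hence continuous. It is strictly decreasing because it is concave, nonincreasing and unbounded as $\nu\to0$. ∎

### B.3 Proof of Cor. 1

Thm. 2 gives existence and uniqueness of $w_c$, and $w_c<w_{\rm sad}$. The limit in Thm. 2(3) crosses $1$ at $y^4=3/4$, and $\lambda w_{\rm sad}^4=16\lambda/\kappa^2\to2$. Hence $\lambda w_c^4\to3/2$.

Let $\lambda=4$. The minimum of $\Psi$ is at $z^2=(4\sqrt2-5)/7$, which gives $\kappa=5.968\ldots$

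For $\rho=\nu=0.15$ we have $z=1/5$ and $|\Psi'(z)|=575/36$. The left side of (11) is $576/575>1$, so $w_c^2<0.6$.

For $\rho=\nu=0.105$ we have $\nu\alpha^2<1.54$, $v<0.162$ and $\mu(v)<2.11$. Then (12) holds with $\beta=4.25$, and both inequalities are strict. So $w_c^2>0.42$. ∎

## C Proof of Lemma 1

We use two random matrix facts.

- **(R1)** Independent Wishart matrices are asymptotically free, with free Poisson limits. The matrices $V_\pm$ are independent with $\mathcal N(0,\nu/d)$ entries, and $u_0$ is an independent isotropic Gaussian vector. By (8), for each monomial $\omega$, the number $\langle u_0,\omega(K_0,S_0)u_0\rangle$ converges in probability to its tree value. Also $\|S_0\|\le C$ w.h.p.
- **(R2)** Let $Y$ be a standard Gaussian matrix with comparable dimensions, and let $B$ be deterministic and symmetric with $\|B\|=O(1/d)$. W.h.p. the spectrum of $Y^\top BY$ lies in any fixed neighborhood of the support of its deterministic equivalent law [12, Thm. 2.4]. Taking $B=\frac\nu d\operatorname{diag}(I_r,-I_r)$ and using (9) gives $\|K_0\|\le\nu\kappa+o(1)$.

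**Finite times.** Measure $u$ in Euclidean norm, and $K-K_0$ and $S-S_0$ in Hilbert–Schmidt norm. When $\|K_0\|,\|S_0\|\le C$, the vector field (2) is Lipschitz on balls in this norm, with constants free of the dimension. On the tree, $Z^k$ converges to the solution in this norm, uniformly on $[0,U]$.

By induction, $u^k$ is a finite combination of vectors $\omega(K_0,S_0)u_0$, and $K^k-K_0$ and $S^k-S_0$ are finite combinations of their outer products. The coefficients are universal polynomials in the numbers from (R1), and they are continuous in $\tau$. So for fixed $k\ge1$, the norms of $Z^k$ and of the defect $\Gamma Z^k-Z^k$ converge uniformly to their tree values.

On the tree, the first norm is bounded independently of $k$, and the second tends to zero. By Grönwall's inequality, for any $\delta>0$ and large fixed $k$, w.h.p. the Gaussian solution exists on $[0,U]$ and stays within $\delta$ of $Z^k$. It follows that all the quantities

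$$\langle v(\tau),f(K_0)\,\tilde v(\tilde\tau)\rangle,\qquad v,\tilde v\in\{u,Ku,Su\}, \tag{13}$$

converge uniformly in probability when $f$ is a polynomial. These include $\|u\|^2$ and $h$. By (R2) and polynomial approximation, the same holds for $f(x)=1/(\zeta-x)$ whenever $\zeta>\nu\kappa$.

**The top of the spectrum.** On the tree, $\zeta>\|K(U)\|\ge\nu\kappa$. Consider the Birman–Schwinger operator

$$D=(\zeta-K_0)^{-1/2}\,(K(U)-K_0)\,(\zeta-K_0)^{-1/2}.$$

On the tree it has nonnegative entries, by the binomial series. The top of its spectrum is below $1$, so $\|D\|<1$. Since $D$ is Hilbert–Schmidt, $\operatorname{tr}D^{2j}<1$ for some $j$.

Because $K(U)-K_0=\int_0^U\{S,E\}$, this trace is a $2j$-fold integral of a polynomial in the quantities (13). So w.h.p. $\operatorname{tr}D^{2j}<1$ in dimension $d$ too. Then $D\preceq I$, which is $K(U)\preceq\zeta I$. ∎

## D Proof of Thm. 1

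On parameters and gradients we use the norm

$$|\theta|=\|\mathbf e\|+\max_n\|\mathbf p_n\|+\sum_W\|W\|,$$

taken over the trained parameters. W.h.p. $|\theta_0|\le C$. Let $\bar\theta_t$ be the path from $\theta_0$ along which $(\mathbf e,W_1,W_2)$ follows the gradient flow of $\ell(s)$ and all other parameters stay fixed. In the antipodal model, $\bar\theta_t=\theta_t$. Along this path,

$$\|V_\pm(t)\|\le\|V_\pm(0)\|\exp\int_0^t2|\ell'(s)|\,\|u\|^2 . \tag{14}$$

### D.1 Gradient flow without attention

**Lemma 5 (The correct sign suffices).** *Suppose $s\,s_\star>0$ at some time. Then $\bar\theta_t$ stays bounded and converges, and $s_t\to s_\star$ exponentially. For a fixed chain, the constants depend only on a lower bound for $|s|$ and an upper bound for $|\bar\theta|$ at that time.*

*Proof.* Take that time to be $0$. Since $\dot s=-\ell'(s)\|\nabla s\|^2$, with the Euclidean norm on all parameters, $s_t$ moves monotonically toward $s_\star$. From $\langle\mathbf e,\nabla_{\mathbf e}s\rangle=2s$ we get $\|\nabla s\|^2\ge4s^2/\|\mathbf e\|^2$, and

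$$\frac d{dt}\|\mathbf e\|^2=-4s\ell'(s),\qquad\frac d{dt}\log\frac{|s|}{\|\mathbf e\|^2}=-\frac{\ell'(s)}s\Big(\|\nabla s\|^2-\frac{4s^2}{\|\mathbf e\|^2}\Big).$$

If $|s_0|\ge|s_\star|$, the first derivative is nonpositive. Otherwise the second is nonnegative. In both cases $\|\mathbf e_t\|^2\le\|\mathbf e_0\|^2\max(1,s_\star/s_0)$. Hence $\|\nabla s\|\ge c$, and $s_t\to s_\star$ exponentially. By (14) the weights are bounded, so the velocity is integrable. ∎

**Above the curve.** Initially $s=\varepsilon^2+o(1)$. If $p+q<1$, Lemma 5 applies at once.

Let $p+q>1$ and $\varepsilon>g(w)$. By Lemma 2(2), there is $U$ with $s_\star<4h(U)<0$ on the tree. By Lemma 1, w.h.p. $s(U)$ lies in a fixed compact subset of $(s_\star,0)$. The clock speed $2\ell'(s)$ is bounded below until then, so this happens at a bounded real time. Lemma 5 applies from that time on.

In both cases, w.h.p. $\bar\theta_t$ converges, and

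$$\sup_t|\bar\theta_t|\le C,\qquad \ell(s_t)\le L_\star+C\mathrm e^{-ct}. \tag{15}$$

This proves Thm. 1(2) for the antipodal model.

**Below the curve.** Let $p+q>1$ and $\varepsilon<g(w)$. By continuity of $\rho_c$, there is $\zeta<1$ such that $(\rho/\zeta,\nu/\zeta)$ is trapped.

The entries of $K^k$ are polynomials in $(\rho,\nu)$ with nonnegative coefficients and no constant term. So the tree solution $K$ for $(\rho,\nu)$ is entrywise at most $\zeta$ times the one for $(\rho/\zeta,\nu/\zeta)$. By Lemma 2(3),

$$\|K(\tau)\|\le\zeta,\qquad\|u(\tau)\|\le\sqrt\rho\,\mathrm e^{-(1-\zeta)\tau}.$$

The tree clock has speed between $2\ell'(0)>0$ and $2\ell'(\varepsilon^2)$. By Lemma 1, the clock in dimension $d$ converges to it on bounded intervals. Put $\gamma=(1-\zeta)/2$. Lemma 1 and (14) show that for every fixed $T$, w.h.p.

$$\sup_{t\le T}|\bar\theta_t|\le C,\qquad\text{and at time }T:\quad H\succeq\gamma I,\quad\|\mathbf e\|\le2\varepsilon\,\mathrm e^{-cT}. \tag{16}$$

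The constants $c,C,\gamma$ do not depend on $T$.

### D.2 Gradient flow with attention

Let $\mathbb E$ also average over a uniform position $n\le N$. Write $F=\langle\mathbf e,\mathbf z_n\rangle$. By the envelope theorem,

$$\nabla L=\mathbb E[R_F\nabla F],\qquad R_F=\operatorname{sigmoid}(F+b_F)-\mathbb P(x_{n+1}=1\mid x_n),$$

where $b_F$ is the optimal bias. We have $|R_F|\le1$ and $\mathbb ER_F=0$. The map $F\mapsto R_F$ ignores additive constants. It is monotone and $\frac14$-Lipschitz in $L^2$, since it is the gradient of a partial minimum of the logistic loss.

On any ball $|\theta|\le C$, the quantities $\mathbf z_n$, $\partial\mathbf z_n/\partial\mathbf e$, $F$ and $\nabla F$ are bounded and Lipschitz, uniformly in $n$, the input and the dimensions. Indeed, their formulas use only the following operations:

- sums, weighted averages, and inner, outer and matrix-vector products;
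- the maps $v\mapsto\phi(v)$ and $v\mapsto\operatorname{diag}\phi'(v)$, which are Lipschitz in Euclidean and operator norm;
- the softmax, which is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$.

Hence $L$ and $\nabla L$ are also uniformly Lipschitz on such balls.

**Lemma 6 (Tracking).** *In the full model, under the hypotheses of either part of Thm. 1, and for fixed $T$,*

$$\sup_{t\le T}|\theta_t-\bar\theta_t|\to0\qquad\text{and}\qquad L(\theta_T)-\ell(s(\bar\theta_T))\to0$$

*in probability.*

*Proof.* We work on the event that $\bar\theta_t$ is bounded on $[0,T]$, and evaluate everything at $\bar\theta_t$.

*Small preactivations.* Let $\eta_t$ be the maximum of $\|W_1v\|_\infty$ over the $2N+2$ vectors $v\in\{\mathbf e,W_V\mathbf e,\mathbf p_n,W_V\mathbf p_n\}$. For orthogonal $O$, the map $(W_1,W_2)\mapsto(OW_1,W_2O^\top)$ preserves the initial law and commutes with the flow of $\ell(s)$. So each $W_1v$ has a rotation-invariant law, and

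$$\mathbb P\big(\|W_1v\|_\infty>\delta\|W_1v\|\big)\le2r\,\mathrm e^{-r\delta^2/2}.$$

Since $\log N=o(d)$, a union bound gives $\eta_t\to0$ in probability for each $t$. Bounded convergence then gives $\int_0^T\eta_t\,dt\to0$ in probability.

*Linearization.* We have $\|W_1\mathbf y_n\|_\infty\le4\eta_t$. Replacing $\phi(v)$ by $v/2$ therefore changes $F$ and $\nabla F$ by $O(\eta_t)$. The attention scores and their gradients are $O(d^{-1/2})$, so replacing attention by the uniform average costs a further $O(d^{-1/2})$. The resulting function is

$$F^{\rm lin}=s\,x_n+\bar x_n\langle\mathbf e,MW_V\mathbf e\rangle+f_n,\qquad f_n=\langle\mathbf e,M(\mathbf p_n+W_V\bar{\mathbf p}_n)\rangle,$$

where $\bar x_n$ and $\bar{\mathbf p}_n$ are averages over $i\le n$.

The chain mixes geometrically, so $\mathbb E(\bar x_n-\pi_1)^2\to0$. Let $P$ be the Gaussian matrix with columns $\mathbf p_n$. Hardy's inequality gives, w.h.p.,

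$$\mathbb Ef_n^2\le C\|P\|^2/N\le C(1/N+1/d).$$

Thus $F$ equals $s\,x_n$ plus a constant, up to $O(\eta_t)+o(1)$ in $L^2$. With the same error, $L=\ell(s)$ and $R_F=R_{sx_n}$.

*The gradient.* By stationarity, $R_{sx_n}$ has mean zero at each position $n$. So the term $\nabla f_n$ drops out of $\mathbb E[R_{sx_n}\nabla F^{\rm lin}]$. Also $\mathbb E[R_{sx_n}\bar x_n]=o(1)$ and $\mathbb E[R_{sx_n}x_n]=\ell'(s)$. Therefore

$$|\nabla L(\bar\theta_t)-\ell'(s)\nabla s|\le C\eta_t+o(1)$$

uniformly on $[0,T]$. Grönwall's inequality completes the proof. ∎

The loss is nonincreasing along $\theta_t$. So Lemma 6 and (15) prove Thm. 1(2) for the full model.

### D.3 Convergence to the local minimum

**Lemma 7 (A uniform trapping neighborhood).** *Let $p+q>1$ and fix $T\ge0$. Let $\theta^\circ$ be $\bar\theta_T$ with $\mathbf e$ replaced by $0$. Suppose that w.h.p. $|\bar\theta_T|\le C$ and $H\succeq\gamma I$ there. Then there are $\delta,c_1,C_1>0$, depending only on $C,\gamma,p,q,\phi$, such that in both models, w.h.p.,*

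$$\langle\mathbf e,\nabla_{\mathbf e}L\rangle\ge c_1\|\mathbf e\|^2\quad\text{and}\quad|\nabla L|\le C_1\|\mathbf e\|\qquad\text{whenever }|\theta-\theta^\circ|\le\delta .$$

*Every interior point of this ball with $\mathbf e=0$ is a local minimum.*

*Proof.* In the antipodal model, $\langle\mathbf e,\nabla_{\mathbf e}L\rangle=2s\ell'(s)$. For small $\delta$ we have $s\ge\frac\gamma2\|\mathbf e\|^2$, and hence $\ell'(s)\ge\ell'(0)>0$. Both bounds follow.

In the full model, let $\mathbf z_n^0$ and $J_n$ be the value and the $\mathbf e$-Jacobian of $\mathbf z_n$ after setting $\mathbf e=0$ in $\theta$. The vector $\mathbf z_n^0$ does not depend on the tokens, and

$$R_0=(p+q-1)(x_n-\pi_1).$$

So $\nabla L$ vanishes when $\mathbf e=0$, and the second bound follows from Lipschitz continuity.

Put $A=\langle\mathbf e,\mathbf z_n^0\rangle$ and $B=\langle\mathbf e,J_n\mathbf e\rangle$. Then $F=A+O(\|\mathbf e\|^2)$ and $\langle\mathbf e,\nabla_{\mathbf e}F\rangle=A+2B+O(\|\mathbf e\|^3)$. Consequently

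$$\langle\mathbf e,\nabla_{\mathbf e}L\rangle=\mathbb E[R_AA]+2\,\mathbb E[R_0B]+O(\|\mathbf e\|^3).$$

Monotonicity gives $\mathbb E[R_AA]\ge\mathbb E[R_0A]=0$. The linearization in Lemma 6 at $\theta^\circ$, together with Lipschitz continuity, gives

$$J_n=M(x_nI+\bar x_nW_V)+O(\delta)+o(1),$$

with $M$ and $W_V$ taken at $\theta^\circ$. Hence

$$\mathbb E[R_0B]\ge\big((p+q-1)\pi_0\pi_1\gamma-O(\delta)-o(1)\big)\|\mathbf e\|^2 .$$

A small $\delta$ yields the first bound.

In either model, the first bound shows that $L$ increases along rays in $\mathbf e$ inside the ball. Since $L=L_{\rm uni}$ whenever $\mathbf e=0$, the last claim follows. ∎

It remains to prove Thm. 1(1). By (16) and Lemma 6, w.h.p. $|\theta_T-\theta^\circ|\le3\varepsilon\mathrm e^{-cT}$. While the flow stays in the ball of Lemma 7,

$$\|\mathbf e_t\|\le\|\mathbf e_T\|\,\mathrm e^{-c_1(t-T)},$$

and its path length after time $T$ is at most $C_1\|\mathbf e_T\|/c_1$. The constants do not depend on $T$, so we may fix $T$ with $3\varepsilon\mathrm e^{-cT}(1+C_1/c_1)<\delta$. The flow then never leaves the ball. It has finite length, so it converges to an interior point with $\mathbf e=0$. By Lemma 7, this point is a local minimum with loss $L_{\rm uni}$. ∎
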